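# NEXP-completeness of the cumulant-generating functional of the empirical spectral distribution function of sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of evaluating the cumulant-generating functional $F[\mu]$ of the empirical spectral distribution function of Erdős–Rényi graphs with fixed rational mean degree $c>0$. The source $\mu$ is a step function whose range, amplitude and inverse mesh are at most $L$. We prove that approximating $F[\mu]$ to accuracy of order $1/L$ is NEXP-complete. Consequently, for some $\alpha>0$, no deterministic algorithm achieves this accuracy for all such sources in time $O(2^{L^\alpha})$. This bound is unconditional. No randomized algorithm, population dynamics included, achieves it in polynomial time unless $\mathrm{BPP}=\mathrm{NEXP}$. The same lower bounds hold for Fourier sums with many modes and for rate functions of linear spectral statistics. The proof constructs a single linear statistic that forces an unweighted graph of large girth to encode a near-solution of a prescribed system of local constraints.

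---

*Introduction.—* Rare spectral fluctuations of a random graph with constant mean degree have probabilities that can decay exponentially in the number of vertices. A large-deviation principle at this speed follows from the work of Bordenave and Caputo [1], and was extended to weighted matrices by Bordenave, Guionnet and Male [2]. Its rate functional is an infimum over laws of infinite random trees. The replica method offers a more concrete route, which Metz and Pérez Castillo applied to the number of eigenvalues in an interval [3].

Guzmán-González and Pérez Castillo [4] recently extended this calculation to the whole spectral distribution function. They express its cumulant-generating functional $F[\mu]$ through a self-consistent law on cavity functions, and state that population dynamics [5] samples this law efficiently for an arbitrary source $\mu$. Their numerical tests concern the first two cumulants and one Fourier mode. It is natural to ask how far such a scheme can be pushed.

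The closest lower bounds that we know of concern other problems. Estimating the spectral density of a given graph from local samples requires a number of queries exponential in the inverse accuracy [6–8]. There the difficulty is missing information, whereas here the ensemble is known exactly. Hardness for exponential-time classes is known for ground-state energies of translation-invariant lattice models [9,10], and some questions about neighborhood statistics of sparse graphs are undecidable [11]. Those constructions choose their local interactions freely. We may choose only one function of the eigenvalues of a $0$–$1$ matrix. Koval and Kwan [12] construct exponentially many graphs that are determined by their exact spectrum. We need a form of spectral determination that uses one linear statistic, has polynomial resolution, and tolerates a positive density of defects.

In this work, we prove such a rigidity theorem and deduce that evaluating $F[\mu]$ for general step sources, to inverse-polynomial accuracy, is complete for nondeterministic exponential time (NEXP). We first define the model and state the lower bound. We then describe the encoding and assemble the proof. The details are given in the Supplemental Material.

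*Model definitions.—* Fix a rational $c>0$. Let $C$ be the adjacency matrix of a graph on $N$ vertices in which each edge is present independently with probability $c/N$. Let $i_C(x)$ be the fraction of its eigenvalues below $x$. With the sign convention of [4], set

$$
F[\mu]=-\lim_{N\to\infty}\frac1N\ln\left\langle e^{-Ng_C}\right\rangle,\qquad g_C=\int dx\,\mu(x)\,i_C(x). \tag{1}
$$

For a graph $G$, write $\operatorname{tr}h(G)$ for the sum of $h$ over its adjacency eigenvalues. If $\mu=-h'$, then

$$
g_C=N^{-1}\operatorname{tr}h(C)-h(+\infty). \tag{2}
$$

The empirical spectral measure satisfies a large-deviation principle in the weak topology, with speed $N$ and a good rate function [2, Theorem 1.1]. For integrable $\mu$, the limit (1) therefore exists by Varadhan's lemma. Moreover $g_C$ has a rate function $\psi$, and $F[\mu]=\inf_u[\psi(u)+u]$. The Legendre transform used as a candidate for $\psi$ in [4] is

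$$
\psi_{\rm Leg}(u)=\sup_{\beta}\left(F[\beta\mu]-\beta u\right)\le\psi(u).
$$

A *source of size $L$* is a function supported in $[-L,L]$ and constant on each interval $[k/L,(k+1)/L)$, with integer values of modulus at most $L$. It is specified by listing its $2L^2$ values.

*Cost of computing the cumulant-generating functional.—* Our main result is the following.

**Theorem 1.** *Fix a rational $c>0$. Suppose we are given a source $\mu$ of size $L$ and a number $t\in L^{-1}\mathbb Z$, with the promise that*

$$
F[\mu]\le t\qquad\text{or}\qquad F[\mu]\ge t+3/L .
$$

*Deciding whether $F[\mu]\le t$ is NEXP-complete under polynomial-time many-one reductions. The problem remains NEXP-hard in each of the following variants.*

*(a) $F[\mu]$ is replaced by $\psi(u)$, or by $\psi_{\rm Leg}(u)$, at a given integer $u$.*

*(b) The source is a real Fourier sum on an interval $[-a,a]$ with $a\le L$. It has at most $L$ modes, with coefficients in $L^{-1}\mathbb Z\cap[-L,L]$.*

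**Corollary.** *There is $\alpha>0$ such that no deterministic algorithm computes $F[\mu]$ within $1/L$, for all sources of size $L$, in time $O(2^{L^\alpha})$. No bounded-error randomized algorithm does so in polynomial time unless $\mathrm{BPP}=\mathrm{NEXP}$.*

Indeed, the time hierarchy theorem gives a language in EXP that cannot be decided in time $O(2^k)$ on inputs of length $k$. The reduction has $L\le k^{O(1)}$, which yields $\alpha$. The second assertion is immediate, BPP being the class of problems solvable in randomized polynomial time.

*Encoding local rules in the spectrum.—* A *rule* has bit positions $j=1,\dots,b$, with $b$ even, and $m\ge1$ colors $s=b+1,\dots,b+m$. It also has a list of *tests* $(s,I,Y)$. Here $s$ is a color, $I$ is a set of one to three bit positions, and $Y\subset\{0,\dots,6\}$. Tests with the same $(s,I)$ are merged by intersecting their sets $Y$.

A *configuration* $X$ on an even number $n\ge0$ of labeled sites consists of a word $x(v)\in\{0,1\}^b$ at each site and a perfect matching of the sites for each color. An edge $uv$ of color $s$ passes the test $(s,I,Y)$ if

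$$
y_I(uv):=\sum_{j\in I}\left[x_j(u)+x_j(v)\right]\in Y .
$$

Let $\operatorname{viol}(X)$ be the number of failing pairs (edge, test). The rule is *balanced* if every site whose edges pass all their tests satisfies

$$
\sum_{j\le b}x_j(v)\,j^k=\frac12\sum_{j\le b}j^k,\qquad k=0,\dots,4. \tag{3}
$$

We now turn configurations into graphs. Put

$$
T=b+m+1,\qquad K=(2T)^{C_0},\qquad D=K^{C_1},\qquad r_j=1+\sum_{k=0}^4 j^kK^{5-k}, \tag{4}
$$

where $C_0$ and then $C_1$ are sufficiently large absolute integers. The $r_j$ are odd, and $K^5<r_1<\dots<r_T<2K^5$. Let $P_j$ be the path on $r_j-1$ vertices. The graph $G_X$ has one *hub* for each site $v$, together with:

- a copy of $P_j$, joined to $v$ by one end, whenever $x_j(v)=1$;
- a copy of $P_s$, called a *connector*, with its ends joined to $u$ and $v$, for each edge $uv$ of color $s$;
- a copy of $P_T$, called a *guard*, joined to $v$ by one of its two central vertices;
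- enough leaves to give each hub degree $D$.

Assign half of each connector to each of its hubs. A site obeying (3) then accounts for $\ell$ leaves and $V$ vertices in all, where

$$
\ell=D-1-m-\frac b2,\qquad V=D+r_T-1+\frac12\sum_{j\le b}(r_j-2)+\frac12\sum_s(r_s-3).
$$

Let $d(G,G')$ be the least total number of vertices that must be deleted from $G$ and $G'$ to leave isomorphic graphs. Define the *defect*

$$
\operatorname{def}(G)=\min_X\left[d(G,G_X)+\operatorname{viol}(X)\right].
$$

**Theorem 2.** *Given a balanced rule and a positive integer $1/\epsilon$, one can compute, in time polynomial in $T$ and $1/\epsilon$, a continuous function $h$ with the following properties. The value $h(+\infty)$ is an integer, $-h'$ is a source of polynomial size, and:*

*(i) $\operatorname{tr}h(G_X)=0$ whenever $\operatorname{viol}(X)=0$;*

*(ii) every graph $G$ with $N$ vertices, $E$ edges and girth larger than $2r_T$ satisfies*

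$$
\operatorname{def}(G)\le\operatorname{tr}h(G)+\epsilon(N+E).
$$

The mechanism is a resonance. At energies of order one, a hub acts almost as a Dirichlet boundary, so the eigenvalues of the paths move only slightly. For each test $(s,I,Y)$, the lengths (4) provide an eigenvalue of $P_s$ that is nearly resonant with exactly the paths $P_j$, $j\in I$. Its displacement at order $D^{-2}$ measures $y_I$. One connector can thus compare two long words, using a different eigenvalue for each test. The guards rule out other graphs that could imitate this spectrum.

*From rigidity to hardness.—* Tilting by a large multiple of $h$ confines the random graph near the graphs $G_X$, so $F$ measures their entropy. Let $W_n(\delta)$ count the configurations on $n$ sites with $\operatorname{viol}(X)\le\delta n$, and set

$$
S(\delta)=\limsup_{n\to\infty}\frac1n\ln\frac{W_n(\delta)}{[(n-1)!!]^m}.
$$

**Proposition 3.** *Fix a language in NEXP. From an input one can compute in polynomial time a balanced rule, inverse-polynomial rationals $\gamma,\delta\in(0,1)$, and a polynomially bounded rational multiple $S_*$ of $\ln2$, such that:*

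- *$S(0)\ge S_*$ if the input is in the language;*
- *$S(\delta)\le S_*-\gamma$ otherwise.*

**Proposition 4.** *For these data, define*

$$
f(S)=1+\frac c2-\ln c+\frac1V\left[\ln\ell!+\left(\frac m2-1\right)\ln\frac{eV}{c}-S\right].
$$

*One can compute in polynomial time a source $\mu$ of polynomial size and an integer $u$ such that:*

- *$\psi(u)\le f(S_*)$ if $S(0)\ge S_*$;*
- *$F[\mu]-u\ge f(S_*)+\gamma/(2V)$ if $S(\delta)\le S_*-\gamma$.*

*Proof of Theorem 1.* We have $F[\mu]-u\le\psi_{\rm Leg}(u)\le\psi(u)$. All three numbers are thus at most $f(S_*)$ for inputs in the language, and at least $f(S_*)+\gamma/(2V)$ for the others. Replace $L$ by a multiple of itself exceeding $12V/\gamma$. Round $f(S_*)$ upward, by at most $2/L$, to a multiple of $1/L$. This gives hardness for $F$ and part (a).

For (b), note that $|F[\mu]-F[\tilde\mu]|\le\|\mu-\tilde\mu\|_1$, since $0\le i_C\le1$. A source has polynomial total variation, so its $k$th Fourier coefficient on $[-L,L]$ is at most $L^{O(1)}/k$. By Parseval's identity, polynomially many rounded coefficients approximate it within $1/L$ in $L^1$. Enlarging $L$ proves (b).

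Membership in NEXP is proved in Sec. S5. ∎

*Concluding remarks.—* Whatever formula is found for $F[\mu]$, it cannot be evaluated deterministically in polynomial time for all sources. This does not show that the replica-symmetric formula of [4] is wrong, or that finding some solution of its saddle equation is hard. It limits every procedure that returns the true value.

The result is a worst-case statement. The range, amplitude and resolution of our sources, and the inverse accuracy, all grow polynomially, and we have not optimized $\alpha$. We prove no lower bound for weak sources, for a fixed number of Fourier modes, or for a fixed spectral window. Whether hardness persists on a fixed window such as the interval $[-7,7]$ used in [4] is left open.

---

# Supplemental Material

This supplement contains:

1. The hardness of the entropy of a rule (Proposition 3).
2. The spectrum of the graphs $G_X$.
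3. The proof of spectral rigidity (Theorem 2).
4. The passage from entropy to the cumulant-generating functional (Proposition 4).
5. Certificates of exponential size, which complete Theorem 1.

We write $\hat K$ for a positive quantity bounded by $K^{O(1)}$, with an absolute exponent that does not depend on $C_1$. Taking $C_1$ large makes each such quantity smaller than $D^{0.01}$. Similarly, $\hat D$ stands for $D^{O(1)}$. Both may change from line to line. Constants in Secs. S4 and S5 may depend on $c$.

## S1. Hardness of the entropy of a rule

We use the following theorem [13,14]. For a language in NEXP, one can compute from an input, in polynomial time, a polynomial-size *verifier*. From random bits alone it chooses addresses in a table $\{0,1\}^p\to\{0,1\}$. It then reads those entries and accepts or rejects. If the input is in the language, some table is always accepted. Otherwise every table is accepted with probability at most $1/2$.

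We first make each address uniform, by the random-line reduction of [15]. Let $\mathbb F$ be a field of characteristic two with $p+1<|\mathbb F|\le2(p+1)$, and use tables $\mathbb F^p\to\mathbb F$. For each original address $q$, draw an independent uniform $z\in\mathbb F^p$. Read the table at $q+\xi z$ for $p+1$ distinct nonzero $\xi$, and interpolate to $\xi=0$. Treat a nonzero result as the bit $1$. If an original address repeats, use its first result.

The multilinear extension of an always accepted table is always accepted. For any new table, the decoded bits are distributed as the entries of a random original table that is independent of the original random bits. Hence the bound $1/2$ is preserved.

Let $\rho\in\{0,1\}^k$ collect all random bits, and let $q_1(\rho),\dots,q_Q(\rho)$ be the new addresses. Each is uniform on $\mathbb F^p$. By repeating an address, we may assume that $Q$ is a power of two.

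**The rule.** A *record* is a triple $(\rho,i,a)$, where $i\in\{1,\dots,Q\}$ is written with $\log_2Q$ bits and $a\in\mathbb F^Q$ is a list of answers accepted for $\rho$. List the bits of the record, followed by the gate values of a circuit that checks acceptance and outputs $(q_i(\rho),a_i)$. Replace each $0$ by the Thue–Morse word of length $32$, and each $1$ by its complement. Call the resulting words *valid*.

Valid words satisfy (3), by Prouhet's identity: the $32$ Thue–Morse signs annihilate polynomials of degree at most four. Validity is a conjunction of conditions $\sum_{j\in I}x_j\in Y'$ with $|I|\le3$. Indeed, the block structure consists of equalities and inequalities of pairs. Each gate is described by clauses of at most three literals, and each block contains both its bit and the negation.

A test with $I=\{j\}$ preserves a bit along an edge if $Y=\{0,2\}$, and flips it if $Y=\{1\}$. We use the following colors.

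- (A) Two colors preserve the whole word and check its validity, using $Y=2Y'$.
- (B) For each bit of $\rho$, one color flips it and preserves the rest of $\rho$.
- (C) For each bit of $i$, one color flips it and preserves the rest of the record.
- (D) One color preserves $(q_i(\rho),a_i)$.

The rule is balanced by (A). Set

$$
S_*=-\tfrac12\left[k^2\ln2+(\log_2Q)\ln(2^kQ)+\ln|\mathbb F^p|\right],\qquad\gamma=\frac1{10Q}.
$$

**Counting.** In a configuration, let $\nu$ be the empirical law of the words. Let $\pi_s$ be the joint empirical law of the words at a site and at its partner of color $s$. It is symmetric, with marginal $\nu$. By Stirling's formula, the number of configurations with given realizable laws is

$$
[(n-1)!!]^m\exp\Big\{n\Big[H(\nu)-\tfrac12\sum_s\mathrm{MI}(\pi_s)\Big]+O(\ln n)\Big\}. \tag{S1}
$$

Here $H$ is entropy and $\mathrm{MI}(\pi_s)=2H(\nu)-H(\pi_s)$ is mutual information. For a fixed rule, the number of possible laws is polynomial in $n$.

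**Inputs in the language.** Take $\nu$ uniform on the $2^kQ$ records read from an always accepted table. Take $\pi_s$ uniform on the pairs of these records that pass the tests of color $s$. For the four kinds of color, the mutual informations are respectively $H(\nu)$, $k\ln2$, $\ln(2^kQ)$ and $\ln|\mathbb F^p|$. These laws are rational, so (S1) gives $S(0)\ge S_*$.

**Other inputs.** Suppose $\operatorname{viol}(X)\le\delta n$, with $b\delta$ small. Under each $\pi_s$, the tests hold with probability at least $1-2\delta$. Read a triple $(\rho,i,a)$ from the first bits of the corresponding blocks of a $\nu$-distributed word.

By (B), flipping a bit of $\rho$ changes the law of $\rho$ by at most $2\delta$ in total variation. By (C), flipping a bit of $i$ changes the law of the triple by at most $2\delta$. Average over all flips. The law of the triple is then within $O(b\delta)$ of a law $\nu'$ under which $\rho$ is uniform, and $i$ is uniform and independent of $(\rho,a)$. By (A), the list $a$ is accepted with $\nu'$-probability at least $3/4$.

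Under $\nu'$, let $a^*(q)$ be the most likely value of $a_i$ given $q_i(\rho)=q$. The table $a^*$ is rejected with probability at least $1/2$. So with probability at least $1/4$, the list $a$ disagrees with $a^*$ at some position. Since $i$ is independent of $(\rho,a)$,

$$
H(a_i\mid q_i)\ge\nu'\big(a_i\ne a^*(q_i)\big)\ge\frac1{4Q}.
$$

The first inequality uses $H\ge-\ln p_{\max}\ge1-p_{\max}$.

Along an edge of color $s$, one word determines a specified part of the other, except with probability $2\delta$. Apply Fano's inequality and the continuity of entropy on alphabets of size at most $2^b$. Up to errors $b^{O(1)}\sqrt\delta$, the four kinds of mutual information are at least

$$
H(\nu),\qquad k\ln2,\qquad\ln(2^kQ),\qquad\ln|\mathbb F^p|+\frac1{4Q}.
$$

Thus $S(\delta)\le S_*-1/(8Q)+b^{O(1)}\sqrt\delta$. An inverse-polynomial choice of $\delta$ proves Proposition 3. ∎

## S2. The spectrum of the encoded graphs

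The eigenvalues of $P_j$ are $2\cos(\pi k/r_j)$, $0<k<r_j$, with eigenvectors $\sqrt{2/r_j}\,\sin(\pi ki/r_j)$. Its resolvent at $2\cos\phi$ has entries

$$
\frac{\sin(i\phi)\,\sin((r_j-i')\phi)}{\sin\phi\,\sin(r_j\phi)},\qquad i\le i'. \tag{S2}
$$

The diagonal entry at an end is $\cos\phi-\sin\phi\cot(r_j\phi)$.

Let $\Theta$ consist of $0$ and all eigenvalues of $P_1,\dots,P_T$. The points of $\Theta\cup\{\pm2\}$ are at least $1/\hat K$ apart. Let $\theta_j=2\cos(\pi/r_j)$ be the top eigenvalue of $P_j$, and $\varphi_j$ its positive unit eigenvector. Set

$$
a_j=\varphi_j(1)^2\ \ (j\le b),\qquad a_s=2\varphi_s(1)^2\ \ (s\text{ a color}),\qquad a_T=\max_i\varphi_T(i)^2 .
$$

### A. Resonances

**Lemma S1.** *For each test $(s,I,Y)$ one can compute $\tau=1/4+O(1/K)$ such that $r_s\tau\in\mathbb Z$ and*

$$
r_j\tau\equiv K^{-1/2}+O(T^4/K)\pmod 1\quad(j\in I),\qquad
\operatorname{dist}(r_j\tau,\mathbb Z)\ge\frac1{8T^4}\quad(j\notin I\cup\{s\}).
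$$

*Proof.* Let $p$ be the Lagrange interpolation polynomial with $p(s)=0$ and $p=1$ on $I$. Then $|p|\le3T^3$ on $[1,T]$. Consider

$$
q(j)=\frac1{4T^4}\prod_{i\in I\cup\{s\}}(j-i)+K^{-1/2}p(j)=\frac14+\sum_{k=0}^4q_kj^k .
$$

Take $\tau_0=\sum_{i=1}^6d_iK^{-i}$, where $d_1=K/4$ and $d_{6-k}=\lfloor K\{q_k\}\rfloor$, braces denoting fractional parts. Then $K^{5-k}\tau_0\equiv q_k+O(1/K)$ modulo $1$. By (4), $r_j\tau_0\equiv q(j)+O(T^4/K)$.

Since $q(s)=0$, a shift of $\tau_0$ by $O(T^4/K)/r_s$ makes $r_s\tau$ an integer. As $r_j<2r_s$, the shift changes every $r_j\tau$ by $O(T^4/K)$. Finally, for $j\notin I\cup\{s\}$ the product is a nonzero integer of modulus at most $T^4$. ∎

The *energy* of the test is $\theta=2\cos\pi\tau$. It is an eigenvalue of $P_s$ and of no other $P_j$. Since $\tau$ determines $(s,I)$, different tests have different energies. None equals a $\theta_j$. For each test define

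$$
\Lambda=\frac{\sqrt K\sin\pi\tau}{\pi},\qquad \varrho=\frac{2\sin^2\pi\tau}{r_s},\qquad
\lambda(y)=\theta-\frac{2\varrho}{D/\theta-\Lambda y/2}.
$$

The *allowed set* $\Omega$ is the union of the following windows:

- $\{\lambda:|\lambda^2-D|\le1/10\}$;
- $J_j=\theta_j(1-a_j/D)+(-D^{-1.9},D^{-1.9}]$, for $1\le j\le T$;
- $[\lambda(y+1/3),\lambda(y-1/3)]$, for each test and each $y\in Y$;
- $[\theta-D^{-1/2},\theta+D^{-1/2}]$, for each $\theta\in\Theta$ that is neither a $\theta_j$ nor a test energy.

For any graph, let $\operatorname{out}$ be the number of eigenvalues outside $\Omega$. Let $n$ be the number above $3$, and $N_j$ the number within $D^{-1/2}$ of $\theta_j$. Define the linear statistics

$$
\begin{aligned}
Z_1&=n-\#\{\lambda\in J_T\},&\qquad Z_2&=\#\{D^{-1/2}<\lambda\le3\}-\sum_{j\le T}\frac{r_j-1}2N_j,\\
Z_3&=\sum_s(n-2N_s),& Z_4&=|G|-Vn .
\end{aligned} \tag{S3}
$$

### B. Graphs made of hubs and paths

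A *hub graph* has distinguished vertices, the hubs, with degrees in $[D-O(1),D]$ and mutual distances at least $3$. Deleting them must leave only single vertices and paths on $r-1$ vertices, with $r>1$ dividing some $r_j$. A path is *spurious* if $r$ is not itself one of the $r_j$. Among all these paths only $P_j$ has the eigenvalue $\theta_j$, because $r_T<2r_j$.

Let $A$ be the adjacency matrix, $A_0$ its restriction to the non-hubs, and $B$ the block joining non-hubs to hubs. The edges at hubs form disjoint stars, and $\|A_0\|<2$. By Weyl's inequality, $n$ equals the number of hubs, and every eigenvalue lies within $2$ of $0$ or of some $\pm\sqrt{d_v}$, where $d_v$ is a hub degree.

Write $n_+$ for the number of positive eigenvalues. For $\lambda\notin\Theta$, a Schur complement gives

$$
n_+(A-\lambda)=n_+(A_0-\lambda)+n_+(M(\lambda)),\qquad M(\lambda)=-\lambda+B^{\top}(\lambda-A_0)^{-1}B. \tag{S4}
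$$

Let $\chi_v$ be the indicator of the neighbors of the hub $v$ that lie on paths. For copies $P,P'$ of $P_j$, with top eigenvectors $\varphi_P,\varphi_{P'}$, put

$$
(\Gamma_j)_{PP'}=\sum_v\langle\chi_v,\varphi_P\rangle\langle\chi_v,\varphi_{P'}\rangle .
$$

**Lemma S2.** *Suppose each hub of a hub graph has at most $k$ neighbors on paths, where $1\le k\le D^{0.2}$.*

*(a) The nonzero eigenvalues of $A$ in $[-3,3]$ can be matched bijectively with those of $A_0$, with errors $O(k/D)$.*

*(b) Those matched with $\theta_j$ are $\theta_j(1-\xi/D)+O(\hat Kk^2/D^2)$, where $\xi$ runs over the eigenvalues of $\Gamma_j$.*

*Proof.* Let $A_P$ be the adjacency matrix of the paths, and $\ell_v$ the number of leaves at $v$. For $0<\lambda\le3$, eliminate first the leaves and then the hubs. This gives

$$
n_+(A-\lambda)=n+n_+\big(A_P-\Sigma(\lambda)-\lambda\big),\qquad
\Sigma(\lambda)=\sum_v\frac{\lambda}{\ell_v-\lambda^2}\,\chi_v\chi_v^{\top}.
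$$

The $\chi_v$ have disjoint supports, so $\|\Sigma(\lambda)\|=O(k/D)$. This proves (a) for positive eigenvalues, and the same argument applies to $-A$.

For $\lambda=\theta_j+O(k/D)$ we have $\Sigma(\lambda)=(\theta_j/D)\sum_v\chi_v\chi_v^{\top}+O(k^2/D^2)$ in norm. First-order degenerate perturbation theory has error $O(\|\Sigma\|^2/\mathrm{gap})$, and the gap at $\theta_j$ is at least $1/\hat K$. This proves (b). ∎

**Lemma S3.** *Every configuration satisfies $\operatorname{viol}(X)\le\operatorname{out}(G_X)$. If the rule is balanced and $\operatorname{viol}(X)=0$, then $\operatorname{out}$ and $Z_1,\dots,Z_4$ vanish on $G_X$. In that case every eigenvalue is at distance at least $D^{-3}$ from the endpoints of the intervals defining these statistics.*

*Proof.* Lemma S2 applies with $k=T$ and $\Gamma_j=a_j\mathbb 1$. It places the eigenvalues in $[-3,3]$ well inside their windows, except possibly those near test energies. For $|\lambda|=\sqrt D+O(1)$ we have $M(\lambda)=-\lambda+D/\lambda+O(T/D)$ in norm. Large eigenvalues therefore satisfy $\lambda^2=D+O(T/\sqrt D)$.

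Fix a test $(s,I,Y)$, with energy $\theta$. By Lemma S2, exactly $n/2$ eigenvalues lie near $\theta$. Take $\lambda=\lambda(y)$ with $-1\le y\le7$. By (S2) and Lemma S1, the contributions to $M(\lambda)$ are as follows.

- The leaves at a hub give $D/\theta+O(T)$.
- A path $P_j$ with $j\in I$ gives $-\Lambda+O(T^4)$.
- A path $P_j$ with $j\notin I\cup\{s\}$ gives entries $O(T^4)$.
- A connector of color $s$ gives the pole term displayed below, plus entries $O(1)$.

Up to an error of norm $O(T^5)$, the matrix $M(\lambda)$ is thus a direct sum, over the edges $uv$ of color $s$, of

$$
\frac D\theta\,\mathbb 1-\Lambda\begin{pmatrix}\sum_{j\in I}x_j(u)&0\\0&\sum_{j\in I}x_j(v)\end{pmatrix}+\frac{\varrho}{\lambda-\theta}\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.
$$

One eigenvalue of this block is $D/\theta+O(\Lambda)$. The other is $\frac\Lambda2\left[y-y_I(uv)\right]+O(\Lambda^2/D)$. Since $\Lambda\gg T^5$, for $y\in\mathbb Z\pm1/4$ we obtain

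$$
n_+\big(M(\lambda(y))\big)=\frac n2+\#\{uv:y_I(uv)<y\}.
$$

By (S4), for integer $y$ the interval $(\lambda(y+1/4),\lambda(y-1/4)]$ contains exactly one eigenvalue for each edge with $y_I=y$. It lies in $\Omega$ if $y\in Y$, and is disjoint from $\Omega$ otherwise. This accounts for all $n/2$ eigenvalues. The margins are at least $D^{-2}/\hat K$.

If $\operatorname{viol}(X)=0$, counting paths now gives $Z_1=Z_2=Z_3=0$, and (3) gives $Z_4=0$. ∎

## S3. Recovering the graph from its spectrum

Let $G$ have $N$ vertices, $E$ edges and girth larger than $2r_T$. Put

$$
Z_0=\sqrt{(N+2E)\operatorname{out}(G)}\ \ge\operatorname{out}(G),\qquad
\mathcal E_i=Z_0+\sum_{k=1}^i|Z_k(G)| .
$$

We shall prove

$$
Z_i(G)\ge-\hat D\,\mathcal E_{i-1}\quad(1\le i\le4),\qquad\operatorname{def}(G)\le\hat D\,\mathcal E_4. \tag{S5}
$$

By Cauchy interlacing, deleting a vertex changes the number of eigenvalues in an interval by at most one. Hence $\operatorname{out}$ and $Z_1,\dots,Z_4$ are $\hat D$-Lipschitz for the metric $d$. We construct graphs $G_i$ with $d(G,G_i)\le\hat D\mathcal E_{i-1}$, and bound $Z_i$ on $G_i$.

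Throughout, $A$ and $\operatorname{out}$ refer to the current graph, and $\Pi$ is its spectral projection onto the complement of $\Omega$. A vertex $v$ is *good* if $\|\Pi e_v\|\le D^{-10}$. It is *safe* if all vertices within distance two are good. At most $D^{20}\operatorname{out}$ vertices are not good. To *restore* the hubs after a deletion means to give each a new leaf for every neighbor it lost.

### A. Finding the hubs

Take a maximal family of $k$ vertex-disjoint stars with $2D$ edges each. By Turán's theorem, at least $k^2/(N+2E)$ of them are mutually nonadjacent. Interlacing gives that many eigenvalues at least $\sqrt{2D}$, so $k\le Z_0$. Delete these stars. All degrees are now below $2D$, and at most $\hat DZ_0$ vertices are unsafe.

At good vertices, the part in the range of $\Pi$ is negligible in the following estimates, since $\|A\|\le2D$. Let $n_3(v)$ count the vertices at distance three from $v$. Counting walks, and bounding the corresponding polynomials on $\Omega$, gives $d_v=(A^2)_{vv}\le D$ and

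$$
(A^4-DA^2)_{vv}=\sum_{u\sim v}(d_u+d_v-1-D)\ge-5D, \tag{S6}
$$

$$
\|(A^3-DA)e_v\|^2=\sum_{u\sim v}(d_u+d_v-1-D)^2+n_3(v)\le5D^2. \tag{S7}
$$

Suppose $v$ and its neighbors are good. By (S6) at $u$, each neighbor $u$ contributes at least $d_u(D-d_u)-6D$ to $n_3(v)$. By (S7), the neighbors with $d_u\le5D/6$ therefore have total degree at most $66D$. If there are $k_v$ other neighbors, (S6) at $v$ gives

$$
d_v(D+1-d_v)\le(71+k_v)D. \tag{S8}
$$

Call such a vertex a hub if $d_v\ge D/3$. For a hub, (S7) gives $k_v=O(1)$, and then (S8) gives $d_v=D-O(1)$. Since $d_v=(A^2)_{vv}$, the spectral measure at a hub has mass $O(1/D)$ in $[-2,2]$. For two hubs, the Cauchy–Schwarz inequality now yields

$$
|(A^3-DA)_{uv}|=O(\sqrt D),\qquad|(A^4-DA^2)_{uv}|\le D/10+O(1).
$$

The first entry would be $d_u+d_v-1-D$ if they were adjacent. The second would be $d_u+d_w+d_v-2-D$ if they had a common neighbor $w$. Both values are at least $D-O(1)$, so hubs are at distance at least three.

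A safe non-hub thus has $k_v\le1$, and (S8) gives $d_v\le108$. Delete the unsafe vertices and restore the remaining hubs.

### B. Finding the paths

Recompute goodness in the new graph, where $\|A_0\|\le108$. Let $w_v$ be the normalized indicator of the neighbors of the hub $v$. These vectors are orthonormal. For a unit vector $\zeta$ supported on at most $4r_T$ safe non-hubs, put

$$
\tilde\zeta=\zeta-\sum_v\langle w_v,\zeta\rangle w_v .
$$

Then

$$
\|\tilde\zeta-\zeta\|\le\hat KD^{-1/2},\qquad A\tilde\zeta=A_0\tilde\zeta,\qquad\|\Pi\tilde\zeta\|\le D^{-9}. \tag{S9}
$$

The last bound holds because $\tilde\zeta$ is supported on at most $\hat KD$ vertices, all good.

Since $\|A\tilde\zeta\|=O(1)$, the window near $\sqrt D$ contributes $O(D^{-1/2})$ to $\langle\tilde\zeta,A\tilde\zeta\rangle$. The rest of $\Omega$ lies below $\theta_T$. Hence $\langle\zeta,A_0\zeta\rangle\le\theta_T+\hat KD^{-1/2}$. On the other hand, a connected graph on $4r_T$ vertices has top eigenvalue at least that of the path, namely $2\cos(\pi/(4r_T+1))\ge\theta_T+1/\hat K$. So the safe non-hubs form components with fewer than $4r_T$ vertices.

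Consider such a component that is not adjacent to an unsafe non-hub. It is a whole component of $A_0$. Applying (S9) to its top eigenvector shows that its top eigenvalue $\vartheta$ is within $\hat KD^{-1/2}$ of $\Theta$. In particular, $\vartheta<2$.

By Smith's theorem [16], a connected graph with top eigenvalue below $2$ is a Dynkin diagram of type A, D or E. Its top eigenvalue is $2\cos(\pi/r)$, where $r$ is its Coxeter number. This number is odd only for the path on $r-1$ vertices. Here $r\le\hat K$, so either $\vartheta\in\Theta$ or $\operatorname{dist}(\vartheta,\Theta)\ge1/\hat K$. The latter is excluded, and thus $r=2$ or $r$ divides some $r_j$. The component is a single vertex or a permitted path.

Delete the unsafe non-hubs and the components adjacent to them, and restore the hubs. We obtain a hub graph $G_1$ of girth larger than $2r_T$, with $d(G,G_1)\le\hat D\mathcal E_0$.

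### C. Using the guards

A hub of $G_1$ could still have of order $D$ neighbors on paths. We now exclude this. By the girth, a path meets a given hub at most once, and two hubs share at most one path.

Write $\theta=\theta_T$, $a=a_T$, $J_T=(\lambda_-,\lambda_+]$ and $M_\pm=M(\lambda_\pm)$. Since $[\lambda_-,\lambda_+]$ avoids $\Theta$, (S4) gives

$$
Z_1(G_1)=[n-n_+(M_-)]+n_+(M_+)\ge0. \tag{S10}
$$

Call a hub, or a pair of hubs sharing a path, *faulty* if the corresponding principal submatrix of $M_-$ is not positive definite, or that of $M_+$ is not negative semidefinite. Disjoint faulty sets with no path between them give block-diagonal submatrices. By (S10), any family of such sets has at most $Z_1(G_1)$ members. Therefore at most $\hat DZ_1(G_1)$ hubs belong to faulty sets. Let $v$ be any other hub.

Let $R_v$ be the sum of $\varphi_T(u)^2$ over the neighbors $u$ of $v$ on copies of $P_T$. Let $k_v$ now count its neighbors on other paths. For $\lambda\in[\lambda_-,\lambda_+]$,

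$$
M_{vv}(\lambda)=-\frac{R_v}{\theta-\lambda}-\lambda+\sum_{u\sim v}\sigma_u(\lambda),
$$

where $\sigma_u$ is $(\lambda-A_0)^{-1}_{uu}$ with its pole at $\theta$ removed. All other poles lie below $\lambda-1/\hat K$, so $0\le\sigma_u\le\hat K$ and $|\sigma_u'|\le\hat K$. For a leaf, $\sigma_u=1/\lambda$. On a path other than $P_T$, the walk expansion converges and gives $\sigma_u\ge1/\lambda+1/\lambda^3$.

The condition $M_{vv}(\lambda_-)>0$ gives $R_v\le\hat K$, so $v$ meets at most $\hat K$ guards. The condition $M_{vv}(\lambda_+)\le0$ then gives

$$
\frac D\theta+\frac{k_v}8\le\frac{R_v}a\,\frac D\theta+\hat KD^{0.1}. \tag{S11}
$$

In particular, $v$ meets a guard.

Since $|M_{vv}'|\le\hat KD^2$ on $J_T$, the change of sign implies $0<M_{vv}(\lambda_-)\le\hat KD^{0.1}$. The same holds at any hub $v'$ that shares a path with $v$, because the pair is not faulty. If that path were a guard, we would have $|M_{vv'}(\lambda_-)|\ge D/\hat K$, contradicting positive definiteness. So the guards at $v$ meet no other hub.

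If $v$ has two guards, a combination of their top eigenvectors is an eigenvector of $A$ with eigenvalue $\theta\notin\Omega$. This happens for at most $\operatorname{out}(G_1)$ hubs. Otherwise $R_v\le a$, and (S11) gives

$$
k_v\le\hat KD^{0.1},\qquad R_v\ge a-\hat KD^{-0.9}.
$$

The second bound forces the guard to be attached at a central vertex.

For such a hub, counting walks gives $\|(A^2-d_v)w_v\|^2=O((k_v+1)/D)$. If $d_v\ne D$, then $|\lambda^2-d_v|\ge0.9$ on $\Omega$, and so $\|\Pi w_v\|^2\ge1/2$. This happens for at most $2\operatorname{out}(G_1)$ hubs.

Delete all the exceptional hubs. Then delete the unattached guards, each of which has the eigenvalue $\theta\notin\Omega$. We obtain $G_2$, with $d(G,G_2)\le\hat D\mathcal E_1$. Each of its hubs has degree $D$, one private and centrally attached guard, and at most $\hat KD^{0.1}$ neighbors on paths.

### D. Reading the configuration

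By Lemma S2(a), $N_j(G_2)$ is the number of copies of $P_j$, and $2Z_2(G_2)\ge0$ is the number of vertices on spurious paths. Delete these paths and restore the hubs.

Fix $j<T$. By Lemma S2(b), all but $\operatorname{out}$ eigenvalues of $\Gamma_j$ are within $\hat KD^{-0.8}$ of $a_j$. An attachment at an end of a copy $P$ contributes $\varphi_j(1)^2$ to $(\Gamma_j)_{PP}$. Any other attachment contributes at least $3\varphi_j(1)^2$. A vertex is adjacent to at most one hub, and two copies that share a hub have an off-diagonal entry of at least $\varphi_j(1)^2$. Consequently,

$$
\|(\Gamma_j-a_j)e_P\|\ge\varphi_j(1)^2\ge1/\hat K
$$

whenever $P$ is not attached as in the definition of $G_X$, or shares a hub with another copy of $P_j$. Since $\|\Gamma_j\|\le D$, each such $e_P$ has weight at least $1/\hat D$ on the exceptional eigenvectors. There are thus at most $\hat D\operatorname{out}$ such copies. Delete them and restore the hubs.

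The resulting graph $G_3$ has $d(G,G_3)\le\hat D\mathcal E_2$. Moreover, $Z_3(G_3)\ge0$ counts the pairs (hub, color) that lack a connector.

If the number of hubs is odd, then $Z_3(G_3)\ge1$, and we add one hub with a guard and leaves. Complete each matching arbitrarily, replacing leaves by connectors. This gives a graph $G_4$ with $d(G,G_4)\le\hat D\mathcal E_3$, which is the union of some $G_X$ and $N_0$ isolated vertices. By Lemma S3 and (3),

$$
\operatorname{viol}(X)\le\operatorname{out}(G_4)\le\hat D\mathcal E_3,\qquad|Z_4(G_4)-N_0|\le\hat D\operatorname{viol}(X).
$$

Hence $Z_4(G)\ge-\hat D\mathcal E_3$ and $N_0\le\hat D\mathcal E_4$. Together with $Z_i(G_i)\ge0$ for $i\le3$, this proves (S5).

### E. The test function

By (S5), there is an absolute integer power $\omega$ of $D$ such that $\mathcal E_i\le Z_i(G)+\omega\mathcal E_{i-1}$ and $\operatorname{def}(G)\le\omega\mathcal E_4$. Iterating, and applying the arithmetic–geometric mean inequality to $\omega^5Z_0$, we find

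$$
\operatorname{def}(G)\le\epsilon(N+E)+\frac{\omega^{10}}\epsilon\operatorname{out}(G)+\sum_{i=1}^4\omega^{5-i}Z_i(G).
$$

The last two terms equal $\operatorname{tr}h_0(G)$ for an integer-valued step function $h_0$.

Define $h$ on the grid $D^{-4}\mathbb Z$ as follows. At points within $2D^{-4}$ of a jump of $h_0$, put $h=\max h_0$. At points farther than $3D^{-4}$ from all jumps, put $h=h_0$. In between, either value may be used, so the jumps need only be located approximately. Interpolate linearly.

Then $h\ge h_0$, which gives (ii). Also $h=h_0$ at distance $D^{-3}$ or more from the jumps, so Lemma S3 gives (i). The slopes are integers bounded by $\hat D/\epsilon$, and they vanish outside $[-D,D]$. This proves Theorem 2. ∎

## S4. From entropy to the cumulant-generating functional

Let $h$ be given by Theorem 2. Put $\mu=-\beta h'$ and $u=-\beta h(+\infty)$, where the integers $\beta$ and $1/\epsilon$ are chosen below. By (2), $g_C-u=\beta N^{-1}\operatorname{tr}h(C)$. Note that $D$, $V$ and the defect do not depend on $\epsilon$.

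### A. Exact configurations

Let $N=Vn$. If $\operatorname{viol}(X)=0$, then $G_X$ has $N$ vertices and $E=N+(m/2-1)n$ edges. Given a labeled copy and a numbering of its hubs, the path lengths determine $X$. They also determine the isomorphism from $G_X$, up to permutations of the leaves at each hub. There are therefore $N!\,W_n(0)/(n!\,\ell!^{\,n})$ such labeled graphs.

Each has probability $(c/N)^Ee^{-cN/2+o(N)}$ and satisfies $g_C=u$. If $S(0)\ge S_*$, Stirling's formula gives $\mathbb P(g_C=u)\ge e^{-Nf(S_*)+o(N)}$ along a subsequence. The large-deviation upper bound for the closed set $\{u\}$ yields $\psi(u)\le f(S_*)$.

### B. Approximate configurations

Suppose $S(\delta)\le S_*-\gamma$. We claim that, for $0<\kappa\le\delta/\hat D$,

$$
\limsup_{N\to\infty}\frac1N\ln\mathbb P\big(\operatorname{def}(G)\le\kappa N\big)\le-f(S_*-\gamma)+\hat D\sqrt\kappa . \tag{S12}
$$

Take $X$ attaining the defect. Discard each site incident to a failing edge, and each site whose hub, leaves or attached paths contain a deleted vertex. Discard one more if necessary, so that an even number $n$ remains.

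What is left is a partial configuration whose words obey (3) and whose edges pass all tests. The matching of color $s$ misses an even number $k_s$ of sites, and $k=\sum_sk_s\le\hat D\kappa N$ for large $N$. Its graph, with the missing connectors omitted, is an induced subgraph of $G$. Its numbers $N'$ of vertices and $E'$ of edges satisfy

$$
N-N'\le\hat D\kappa N,\qquad|n-N/V|\le\hat D\kappa N,\qquad E'=N'+(m/2-1)n-k/2 .
$$

Fix $n$ and the $k_s$. There are polynomially many choices in $N$, and they determine $N'$ and $E'$. Let $W'$ count the corresponding partial configurations. If one of them embeds in $G$, then at least $n!\,\ell!^{\,n}$ pairs (partial configuration, induced embedding) exist. By Markov's inequality, this has probability at most

$$
\frac{W'}{n!\,\ell!^{\,n}}\,\frac{N!}{(N-N')!}\left(\frac cN\right)^{E'}\left(1-\frac cN\right)^{\binom{N'}2-E'}. \tag{S13}
$$

Each partial configuration has $\prod_s(k_s-1)!!$ completions, all with at most $\delta n$ violations. Each completion arises from at most $\prod_s\binom{n/2}{k_s/2}$ partial configurations. Since $(k_s-1)!!\ge(k_s/e)^{k_s/2}$,

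$$
W'N^{k/2}\le W_n(\delta)\,e^{\hat D\sqrt\kappa N}.
$$

Inserting this in (S13) and using Stirling's formula proves (S12).

### C. The tilted average

The expected number of cycles of length at most $2r_T$ is bounded in $N$. The probability of $k$ vertex-disjoint ones is therefore at most $O(1)^k/k!$, which is superexponentially small for $k=\lceil N/\sqrt{\ln N}\rceil$. As $h$ is bounded, this event is negligible. Outside it, deleting $o(N)$ vertices removes all short cycles. Interlacing and Theorem 2 then give

$$
\operatorname{tr}h(G)\ge\operatorname{def}(G)-\epsilon(N+E)-o(N).
$$

Choose polynomially bounded integers in the following order:

1. $R\ge|f(S_*-\gamma)|+4c+2$;
2. $1/\kappa$, so that (S12) holds with error term at most $\gamma/(4V)$;
3. $\beta=R/\kappa$;
4. $1/\epsilon$, so that $\beta\epsilon(1+R)\le\gamma/(4V)$.

Split $\langle e^{-\beta\operatorname{tr}h}\rangle$ into three parts, omitting factors $e^{o(N)}$.

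- Graphs with $E>RN$ contribute at most $e^{N-RN}\langle e^{2E}\rangle\le e^{(1+4c-R)N}$.
- Those with $E\le RN$ and $\operatorname{def}>\kappa N$ contribute at most $e^{(1-R)N}$.
- By (S12), the rest contribute at most $\exp\{-N[f(S_*-\gamma)-\gamma/(2V)]\}$.

The last bound is the largest. Since $f(S_*-\gamma)=f(S_*)+\gamma/V$, we obtain $F[\mu]-u\ge f(S_*)+\gamma/(2V)$. This proves Proposition 4. ∎

## S5. Certificates of exponential size

We use a colored configuration-model count, as in [1]. The colors are truncated cavity Green's functions, of which there are only exponentially many.

Let $\mu$ have size $L$. Put $h(x)=\int_x^\infty\mu$ and $\epsilon=1/(10L)$. The function $h$ is $L$-Lipschitz, and its modulus and total variation are at most $2L^2$.

**Bounding the degrees.** Graphs with more than $RN$ edges, where $R=4L^2+c+1$, are negligible in $\langle e^{-\operatorname{tr}h}\rangle$. In any other graph, the set $U$ of vertices of degree above $d_*$ has size at most $2RN/d_*$. Removing the edges at $U$ changes $\operatorname{tr}h$ by at most $4L^2|U|$. For given $U$ and resulting graph $G'$, the original graphs have total probability at most $\mathbb P(G')(1-c/N)^{-|U|N}$. Summing over $U$ shows that restricting to maximum degree $d_*$ changes $F$ by at most $\epsilon$, for some $d_*=L^{O(1)}$.

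Next replace $h$ by a rational polynomial $p$ of degree $k=L^{O(1)}$ that is within $\epsilon$ of $h$ on $[-d_*,d_*]$. A Bernstein polynomial suffices.

**Messages.** A *message* is a power series modulo $z^{k+1}$ with integer coefficients in $[0,d_*^k]$. On a multigraph of maximum degree at most $d_*$, the equations

$$
a_{v\to u}=\Big(1-z^2\sum_{w\sim v,\ w\ne u}a_{w\to v}\Big)^{-1} \tag{S14}
$$

have a unique solution, found order by order. For multigraphs, the sum runs over the other half-edges at $v$. The solution counts closed walks in branches of the universal cover, so it consists of messages.

If the ball of radius $k$ at $v$ is a tree, then $(1-z^2\sum_{w\sim v}a_{w\to v})^{-1}$ has coefficients $(A^i)_{vv}$. Thus $p(A)_{vv}=\Phi(\sigma)$ for an explicit function $\Phi$ of the ordered list $\sigma$ of incoming messages.

Consider lists $\sigma$ of length $|\sigma|\le d_*$ for which the outgoing series (S14) are messages. There are $2^{L^{O(1)}}$ of them. For a law $\nu$ on these lists, let $\pi(a,a')$ be the mean number of positions with incoming message $a$ and outgoing message $a'$. Call $\nu$ *admissible* if $\pi$ is symmetric, and put

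$$
\mathcal B(\nu)=H(\nu)-\sum_\sigma\nu(\sigma)\big[\ln|\sigma|!+\Phi(\sigma)\big]+\frac12\sum_{a,a'}\pi(a,a')\ln\frac{c\,\pi(a,a')}e-\frac c2 .
$$

We claim that

$$
\Big|F[\mu]+\max_{\nu\text{ admissible}}\mathcal B(\nu)\Big|\le2\epsilon. \tag{S15}
$$

There are $e^{NH(\nu)+o(N)}$ assignments of lists with empirical law $\nu$. Each has $e^{o(N)}\prod_{a,a'}(N\pi(a,a')/e)^{N\pi(a,a')/2}$ compatible pairings of half-edges. By uniqueness in (S14), every simple graph arises exactly $\prod_vd_v!$ times in all. As in Sec. S4, we may assume that $o(N)$ vertices are near short cycles, so $\operatorname{tr}p=\sum_v\Phi(\sigma_v)+o(N)$. Multiplying by $(c/N)^Ee^{-cN/2}$ bounds the restricted average of $e^{-\operatorname{tr}p}$ above by $e^{N\max\mathcal B+o(N)}$.

Conversely, fix a rational admissible $\nu$ and let $N$ run through suitable multiples of its denominator. A uniform compatible pairing has $O(1)$ cycles of length at most $2k+1$ on average, including loops and double edges. So at least half of the pairings have $O(1)$ of them. Deleting loops and repeated edges is then an $N^{O(1)}$-to-one map to simple graphs with ordered neighbor lists, and these satisfy $\operatorname{tr}p=\sum_v\Phi(\sigma_v)+O(1)$. This gives the matching lower bound and proves (S15).

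**The certificate.** The admissible laws form a polytope of dimension $2^{L^{O(1)}}$, defined by integer coefficients of polynomial size. Its vertices have bit length $2^{L^{O(1)}}$. By Carathéodory's theorem, a maximizer is a convex combination of exponentially many vertices. Rounding the weights gives an admissible rational law of exponential bit length, whose value is within $\epsilon$ of the maximum.

A verifier guesses this law, checks admissibility, and evaluates $\mathcal B$ within $\epsilon$. It accepts if the result is at least $-t-1/L$. By (S15), some guess is accepted if $F[\mu]\le t$, and none is accepted if $F[\mu]\ge t+3/L$. The problem therefore lies in NEXP, which completes the proof of Theorem 1. ∎
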